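\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}{\bm{s}}
\newcommand{\hh}{\bm{h}}
\newcommand{\EE}{{\rm E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NB}{\mathcal{NB}}

\begin{document}

\begin{frontmatter}

\title{A short derivation of the bivariate distribution of the Clayton-like spatial copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Clayton random field of Bevilacqua, Alvarado and Caama\~no-Carrillo is a copula model for spatial data whose dependence need not be reflection symmetric. Its theory and its estimation rest on one result, which expresses the bivariate density of an auxiliary beta random field through the Appell function $F_4$.

In this paper, we prove that result directly from the Gaussian definition of the field. After a rescaling that leaves the field unchanged, a $2\times2$ determinant and the binomial series show that the values at two sites are independent beta variables, conditionally on two negative binomial counts. The Appell series is the density of this mixture. The proof needs no bivariate Gamma density, no Bessel function and no Jacobian. The known formulas for the copula and for the correlation functions follow by conditioning. Finally, we confirm that the copula is tail independent, and we correct two statements on the geometric properties of the reflection symmetric field.
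\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

Spatial data in the environmental sciences are often skewed or confined to an interval, and a Gaussian random field then describes them poorly. Copula models address this by building a field with uniform marginals and applying a quantile function to it; see \cite{BK} for a recent review. The usual choice is the Gaussian copula, under which large and small values have the same spatial dependence. The chi-squared copula \cite{Bardossy,Quessy} breaks this symmetry in one direction.

A model that allows either direction was proposed by Bevilacqua, Alvarado and Caama\~no-Carrillo \cite{BAC}. Their Clayton random field is a power of a beta random field, which is a ratio of sums of squared Gaussian fields. Their main result, Theorem~1 of \cite{BAC}, gives the bivariate density of this beta field. The copula, the correlation functions and the pairwise likelihood are all computed from it. The proof in \cite{BAC}, the only published one we know of, takes as given the Bessel function formula of Kibble \cite{Kibble} for the bivariate Gamma density. It then changes variables in a product of two such densities, expands both Bessel functions, and integrates out two variables term by term.

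In this paper, we obtain the theorem without computing any density at the Gamma level. A ratio is scale invariant, so we are free to rescale the Gaussian pairs until their precision matrix has unit diagonal. On that scale, the Laplace transform of the sums of squares is a negative binomial generating function, and the law of the ratios can be read off from it. The single identity \eqref{key} thus replaces both Kibble's formula and the integration that follows it. Apart from the uniqueness of Laplace transforms, we use only the fact that defines the marginals of the model: if $H$ and $N$ are independent Gamma variables with a common scale, then $H/(H+N)$ is a beta variable.

The ingredients are classical, and our contribution is the route through them. The determinant form of the Laplace transform goes back to \cite{Kibble,KP}. Its negative binomial interpretation is found in Gaver \cite{Gaver} and, for exponential marginals, in Downton \cite{Downton}. Conditioning on counts before forming a ratio is the standard treatment of the noncentral beta distribution; see \cite{Orsi}, for instance. The closest constructions are the Poisson--Gamma and multinomial sampling schemes of \cite{DKS} and \cite[Algorithms A.1 and A.3]{SL}, and the beta and Dirichlet kernels of Griffiths and Span\`o \cite{GS}. A proof could also be assembled from these, by identifying the conditional law of one Gamma vector given the other and then averaging over the sum of its components. Treating the two sites symmetrically makes both steps unnecessary.

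The paper proceeds as follows. In Section~\ref{sec:2}, we state the main theorem and give the correlation of the beta random field. In Section~\ref{sec:3}, we turn to the Clayton random field and its geometric properties. Section~\ref{sec:4} contains some closing comments, and the proofs are collected in the Appendix. Results are numbered as in \cite{BAC}, but none of the results of that paper is used.

\section{The auxiliary beta random field}\label{sec:2}

Let $\{Z(\bs),\bs\in A\}$, $A\subseteq\RR^d$, be a stationary Gaussian random field with zero mean, unit variance and correlation function $\rho(\hh)$. Given positive integers $\nu,\alpha$ and independent copies $Z_1,\ldots,Z_{\nu+\alpha}$ of $Z$, the auxiliary beta random field of \cite{BAC} is
\begin{equation}\label{field}
Y_{\nu,\alpha}(\bs)=\frac{H_\nu(\bs)}{H_\nu(\bs)+N_\alpha(\bs)},\qquad
H_\nu(\bs)=\frac12\sum_{l=1}^{\nu}Z_l(\bs)^2,\qquad
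N_\alpha(\bs)=\frac12\sum_{l=\nu+1}^{\nu+\alpha}Z_l(\bs)^2 .
\end{equation}
We fix two sites with lag $\hh=\bs_i-\bs_j$, write $Y_i,Y_j$ for the values of $Y_{\nu,\alpha}$ at these sites, and set
\[
a=\nu/2,\qquad b=\alpha/2,\qquad c=a+b,\qquad r=\rho^2(\hh).
\]
If $r=1$, then $Y_i=Y_j$ almost surely and there is no joint density. We therefore assume $r<1$ unless otherwise stated.

We denote by $\mathcal G(q,1)$ the Gamma distribution with shape $q$ and unit scale, by $\mathcal B(p,q)$ the beta distribution, and by $B(p,q)$ the beta function. The rising factorial is $(x)_k=x(x+1)\cdots(x+k-1)$, extended to real $x,p>0$ by $(x)_p=\Gamma(x+p)/\Gamma(x)$. For $q>0$, the negative binomial distribution $\NB(q,r)$ has probabilities
\[
\pi_q(k)=(1-r)^q\,\frac{(q)_k\,r^k}{k!},\qquad k\in\{0,1,\ldots\}.
\]
The Appell function of the fourth type \cite[Sec.~9.18]{GR} is the power series
\begin{equation}\label{appell}
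F_4(p,p';q,q';w,z)=\sum_{k,m\ge0}\frac{(p)_{k+m}(p')_{k+m}}{(q)_k(q')_m}\frac{w^kz^m}{k!\,m!},
\end{equation}
which converges for $\sqrt{|w|}+\sqrt{|z|}<1$.

The next theorem is the main result. Formula \eqref{pdf} is Theorem~1 of \cite{BAC}.

\begin{theorem}\label{theo1}
Let $K\sim\NB(a,r)$ and $M\sim\NB(b,r)$ be independent. Then $(Y_i,Y_j)$ is distributed as a pair of variables which, given $(K,M)$, are independent with common distribution $\mathcal B(a+K,b+M)$. Its density on $(0,1)^2$ is
\begin{equation}\label{pdf}
f(y_i,y_j)=\frac{(y_iy_j)^{a-1}\{(1-y_i)(1-y_j)\}^{b-1}\,\Gamma^2(c)}{\Gamma^2(a)\Gamma^2(b)}\,(1-r)^c\,
F_4\bigl(c,c;a,b;ry_iy_j,\,r(1-y_i)(1-y_j)\bigr).
\end{equation}
\end{theorem}

It is noted in \cite{BAC} that \eqref{pdf} makes sense for all real $\nu,\alpha>0$, and our proof covers this case too. The two Gamma pairs are then independent Kibble pairs. By definition, the one with shape $a$ has Laplace transform $\{(1+\lambda)(1+\mu)-r\lambda\mu\}^{-a}$. Dividing that pair by $1-r$ gives the first equality in \eqref{key}, and the rest of the proof is unchanged.

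Product moments involve the Kamp\'e de F\'eriet series
\begin{equation}\label{kdf}
S_p=\sum_{k,m\ge0}\frac{(c)_{k+m}^2\,(a+p)_k^2\,(b)_m}{(c+p)_{k+m}^2\,(a)_k}\frac{r^{k+m}}{k!\,m!}
=F^{2;2;1}_{2;1;0}\left[\begin{array}{c}c,c;\ a+p,a+p;\ b\\ c+p,c+p;\ a;\ -\end{array}\middle\vert\, r,r\right],\qquad p>0 .
\end{equation}
In the notation of \cite{BAC}, repeated parameters are listed only once. The first expression below is Theorem~2 of that paper. The second is a single series, of the form that Griffiths and Span\`o \cite[Eq.~(1.11)]{GS} obtain for canonical correlations.

\begin{theorem}\label{theo2}
Let $L\sim\NB(c,r)$. The correlation function of $Y_{\nu,\alpha}$ is
\begin{equation}\label{corrY}
\rho_{Y_{\nu,\alpha}}(\hh)=\frac{\nu(c+1)}{\alpha}\bigl\{(1-r)^cS_1-1\bigr\}=\EE\left(\frac{L}{c+L}\right).
\end{equation}
\end{theorem}

\section{The Clayton random field}\label{sec:3}

In this section $\alpha=2$, so that $b=1$ and $c=a+1$. The marginal distribution function of $Y_{\nu,2}$ is then $y\mapsto y^a$, and the Clayton random field
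\[
U_\nu(\bs)=\{Y_{\nu,2}(\bs)\}^{\nu/2}
\]
has uniform marginals. Dividing \eqref{pdf} by the two marginal densities gives the copula density
\begin{equation}\label{copden}
f_U(u_i,u_j)=(1-r)^{a+1}F_4\bigl(a+1,a+1;a,1;r(u_iu_j)^{1/a},\,r(1-u_i^{1/a})(1-u_j^{1/a})\bigr).
\end{equation}
The copula itself is the mixture of products of conditional distribution functions.

\begin{theorem}\label{theo3}
For $t_i,t_j\in[0,1]$, the distribution function of $(U_\nu(\bs_i),U_\nu(\bs_j))$ is
\[
F_U(t_i,t_j)=(1-r)^{\nu/2+1}\sum_{k,m\ge0}\frac{(\nu/2)_k\,r^{k+m}}{k!}\,J_{k,m}(t_i)J_{k,m}(t_j),
\]
where, with ${}_2F_1$ the Gaussian hypergeometric function,
\[
J_{k,m}(t)=\frac{2\,t^{1+2k/\nu}}{(2k+\nu)\,B(k+\nu/2,m+1)}\;{}_2F_1\bigl(k+\nu/2,-m;k+\nu/2+1;t^{2/\nu}\bigr).
\]
\end{theorem}

Tail independence of this copula was conjectured in \cite{BAC}, and it can be seen from \eqref{copden}. By the Cauchy--Schwarz inequality, the two arguments $w,z$ of $F_4$ satisfy $\sqrt w+\sqrt z\le\sqrt r<1$. They stay in a compact part of the domain of convergence of \eqref{appell}, so $f_U$ is bounded. The squares $[0,t]^2$ and $[1-t,1]^2$ therefore have probability $O(t^2)$, and both tail dependence coefficients vanish.

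\subsection{Second-order and geometric properties}

The moment computation behind Theorem~\ref{theo2} also gives the correlation of $U_\nu$.

\begin{theorem}\label{theo4}
With $b=1$ in \eqref{kdf}, the correlation function of $U_\nu$ is
\[
\rho_{U_\nu}(\hh)=3\bigl\{(1-r)^{\nu/2+1}S_{\nu/2}-1\bigr\}.
\]
\end{theorem}

In the reflection symmetric case $\nu=2$, this function is elementary.

\begin{corollary}\label{cor1}
Let $p_n=4/\{n(n+1)(n+2)\}$. Then
\begin{equation}\label{corr2}
\rho_{U_2}(\hh)=\sum_{n\ge1}p_nr^n=\frac{2\{r(3r-1)-(1-r)^2\ln(1-r)\}}{r^2}-3,
\end{equation}
where the series is valid for $0\le r\le1$ and the closed form for $0<r<1$.
\end{corollary}

The series in \eqref{corr2} determines which properties pass from $Z$ to $U_2$. We call a field long-range dependent if its correlation function is not absolutely integrable.

\begin{theorem}\label{theo5}
Let $A=\RR^d$. Then:
\begin{enumerate}
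\item[(i)] the field $U_2$ is weakly stationary;
\item[(ii)] if $Z$ is mean-square continuous, so is $U_2$;
\item[(iii)] if $Z$ is mean-square continuous, then in any given direction $U_2$ is mean-square differentiable exactly when $Z$ is, and $U_2$ is not twice mean-square differentiable unless $\rho\equiv1$ in that direction;
\item[(iv)] $U_2$ is long-range dependent if and only if $\int\rho^2(\hh)\,d\hh=\infty$;
\item[(v)] $\rho_{U_2}(\hh)=0$ if and only if $\rho(\hh)=0$.
\end{enumerate}
\end{theorem}

Theorem~5 of \cite{BAC} asserts, in place of (iii) and (iv), that $U_2$ inherits every order of differentiability and long-range dependence from $Z$. These two assertions do not hold as stated. For $\rho(\hh)=\exp(-\|\hh\|^2)$, the field $Z$ has mean-square derivatives of all orders, while $U_2$ has only the first. For $\rho(\hh)=(1+\|\hh\|^2)^{-d/2}$, the field $Z$ is long-range dependent and $U_2$ is not. A general sufficient condition for a transformation of Gaussian fields to preserve differentiability is given by Bevilacqua and Araya \cite[Proposition~3]{BA}. The spectral mixture that we use for (iii) is a special case of the one in their Section~3.

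\section{Concluding remarks}\label{sec:4}

We have shown that the special functions attached to the Clayton random field all describe one mixture of independent beta pairs. The Appell series is its density, the double series of ${}_2F_1$ functions is its distribution function, and the Kamp\'e de F\'eriet series gives its product moments. The argument depends on the numerator and the denominator sharing one correlation function, since a single rescaling must serve both. It is also specific to two sites, and it does not provide the full likelihood.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{theo1}}

\noindent Divide all the Gaussian fields by $\sqrt{1-r}$, which does not change the ratio in \eqref{field}. Let $H_i,H_j,N_i,N_j$ be the resulting values of $H_\nu$ and $N_\alpha$ at the two sites. Each Gaussian pair now has precision matrix
\[
P=\begin{pmatrix}1&-\rho(\hh)\\-\rho(\hh)&1\end{pmatrix}.
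\]
For $\lambda,\mu\ge0$, multiplying its density by $e^{-(\lambda x_i^2+\mu x_j^2)/2}$ adds $\lambda$ and $\mu$ to the diagonal of $P$. The mean of this factor is therefore the ratio of Gaussian normalizing constants $[\det P/\det\{P+{\rm diag}(\lambda,\mu)\}]^{1/2}$. Taking the product over $\nu=2a$ independent pairs, and then using the binomial series, we get
\begin{equation}\label{key}
\EE\bigl(e^{-\lambda H_i-\mu H_j}\bigr)
=\left\{\frac{1-r}{(1+\lambda)(1+\mu)-r}\right\}^{a}
=\sum_{k\ge0}\pi_a(k)\,(1+\lambda)^{-(a+k)}(1+\mu)^{-(a+k)}.
\end{equation}
Now $(1+\lambda)^{-q}$ is the Laplace transform of $\mathcal G(q,1)$. By uniqueness of Laplace transforms, we may take $H_i,H_j$ to be independent $\mathcal G(a+K,1)$ variables given $K$. In the same way, and independently, we may take $N_i,N_j$ to be independent $\mathcal G(b+M,1)$ variables given $M$. Given $(K,M)$, all four variables are independent, so $Y_i=H_i/(H_i+N_i)$ and $Y_j=H_j/(H_j+N_j)$ are independent $\mathcal B(a+K,b+M)$ variables.

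The density of $\mathcal B(a+k,b+m)$ is
\begin{equation}\label{shift}
g_{k,m}(y)=g(y)\,\frac{(c)_{k+m}}{(a)_k(b)_m}\,y^k(1-y)^m,\qquad
g(y)=\frac{\Gamma(c)}{\Gamma(a)\Gamma(b)}\,y^{a-1}(1-y)^{b-1}.
\end{equation}
Hence the mixture has density
\[
\sum_{k,m\ge0}\pi_a(k)\pi_b(m)\,g_{k,m}(y_i)g_{k,m}(y_j)
=g(y_i)g(y_j)(1-r)^c\sum_{k,m\ge0}\frac{(c)_{k+m}^2}{(a)_k(b)_m}\frac{(ry_iy_j)^k\{r(1-y_i)(1-y_j)\}^m}{k!\,m!},
\]
which is \eqref{pdf}. \qed

\subsection*{Proof of Theorem \ref{theo2}}

\noindent The $p$-th moment of $\mathcal B(a+k,b+m)$ is $(a+k)_p/(c+k+m)_p$. Conditioning on $(K,M)$ and using $(x+n)_p=(x)_p(x+p)_n/(x)_n$, we find
\begin{equation}\label{mom}
\EE(Y_i^pY_j^p)=\sum_{k,m\ge0}\pi_a(k)\pi_b(m)\left\{\frac{(a+k)_p}{(c+k+m)_p}\right\}^2
=\left\{\frac{(a)_p}{(c)_p}\right\}^2(1-r)^cS_p .
\end{equation}
The marginal mean is $a/c$ and the marginal variance is $ab/\{c^2(c+1)\}$, so $p=1$ gives the first expression in \eqref{corrY}.

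For the second, \eqref{shift} shows that the joint density of $(K,M,Y_i)$ is
\[
\pi_a(k)\pi_b(m)\,g_{k,m}(y)=g(y)\,\pi_c(k+m)\binom{k+m}{k}y^k(1-y)^m .
\]
Thus $L=K+M\sim\NB(c,r)$ is independent of $Y_i$, and given $(L,Y_i)$ the count $K$ is binomial with parameters $L$ and $Y_i$. Since $\EE(Y_j\mid K,M,Y_i)=(a+K)/(c+L)$, it follows that
\[
\EE\left(Y_j-\frac ac\;\middle|\;L,Y_i\right)=\frac{a+LY_i}{c+L}-\frac ac=\frac{L}{c+L}\left(Y_i-\frac ac\right).
\]
Multiplying by $Y_i-a/c$ and taking expectations completes the proof. \qed

\subsection*{Proof of Theorem \ref{theo3}}

\noindent The event $(K,M)=(k,m)$ has probability $\pi_a(k)\pi_1(m)=(1-r)^{a+1}(a)_kr^{k+m}/k!$. Given this event, $U_\nu(\bs_i)$ and $U_\nu(\bs_j)$ are independent. With $q=a+k$ and $x=t^{1/a}$, each of them is at most $t$ with probability
\[
\frac{1}{B(q,m+1)}\int_0^xy^{q-1}(1-y)^m\,dy
=\frac{x^q}{q\,B(q,m+1)}\sum_{l=0}^m\frac{q}{q+l}\,\frac{(-m)_l\,x^l}{l!}.
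\]
Since $q/(q+l)=(q)_l/(q+1)_l$, the finite sum is ${}_2F_1(q,-m;q+1;x)$, and this probability is $J_{k,m}(t)$. Summing over $k$ and $m$ gives the result. \qed

\subsection*{Proof of Theorem \ref{theo4}}

\noindent Take $b=1$ and $p=a$ in \eqref{mom}. Since $(a)_a/(a+1)_a=1/2$, we have $\EE\{U_\nu(\bs_i)U_\nu(\bs_j)\}=(1-r)^{a+1}S_a/4$. It remains to subtract the squared mean $1/4$ and divide by the variance $1/12$. \qed

\subsection*{Proof of Corollary \ref{cor1}}

\noindent Here $U_2=Y_{2,2}$, $c=2$ and $\pi_2(n)=(1-r)^2(n+1)r^n$. By \eqref{corrY},
\[
\rho_{U_2}(\hh)=(1-r)^2\sum_{n\ge1}q_nr^n,\qquad q_n=\frac{n(n+1)}{n+2}=n-1+\frac{2}{n+2}.
\]
As $q_0=q_{-1}=0$, the coefficient of $r^n$, $n\ge1$, is
\[
q_n-2q_{n-1}+q_{n-2}=\frac2n-\frac4{n+1}+\frac2{n+2}=p_n .
\]
With $\ell=-\ln(1-r)$, the series sums to $2\ell-4(\ell-r)/r+2(\ell-r-r^2/2)/r^2$, which is the closed form in \eqref{corr2}. Finally, $\sum_{n\ge1}p_n=1$ by telescoping, so the series also gives the correct value at $r=1$. \qed

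\subsection*{Proof of Theorem \ref{theo5}}

\noindent The marginals of $U_2$ are uniform. By \eqref{corr2}, its correlation is a continuous function of $\rho(\hh)$ which equals $1$ when $\rho(\hh)=1$. This proves (i) and (ii). Since the $p_n$ are positive with sum $1$ and $p_1=2/3$, we have
\[
\tfrac23\,\rho^2(\hh)\le\rho_{U_2}(\hh)\le\rho^2(\hh),
\]
which proves (iv) and (v).

For (iii), recall that a weakly stationary, mean-square continuous process on $\RR$ is $m$ times mean-square differentiable if and only if its spectral distribution has a finite moment of order $2m$ \cite[Ch.~2]{Stein}. Fix a unit vector $\bm e$. By Bochner's theorem, $t\mapsto\rho(t\bm e)$ is the characteristic function of a symmetric distribution. Let $\omega_1,\omega_2,\ldots$ be independent variables with this distribution, and put $\sigma^2=\EE(\omega_1^2)\in[0,\infty]$. Let $T$ be independent of them, with $\Pr(T=n)=p_n$, so that $\EE(T)=2$ and $\EE(T^2)=\infty$. By \eqref{corr2}, $t\mapsto\rho_{U_2}(t\bm e)$ is the characteristic function of
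\[
W=\omega_1+\cdots+\omega_{2T}.
\]
Averaging first over the signs of the $\omega_l$ gives $\EE(W^2\mid T)=2T\sigma^2$, whether or not $\sigma^2$ is finite. Hence $\EE(W^2)=4\sigma^2$, which proves the first claim. By Jensen's inequality, $\EE(W^4)\ge\EE\{(2T\sigma^2)^2\}$. This is infinite unless $\sigma=0$, that is, unless $\rho(t\bm e)=1$ for all $t$. \qed

\end{document}
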